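# No Margin and No Decoder Take the Structured SVM Below Twice the Bayes Risk: A Sharp Barrier in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured support vector machine is Fisher inconsistent for most task losses. Two repairs preserve the form of its training problem: changing the margin function and changing the decoder. We prove that, in high dimension, no combination of the two improves its worst-case guarantee. The result covers the Hamming loss on sequences and on matchings, the Kendall and footrule losses on rankings, and a general class of concentrated metrics. For outputs of size $n$, we allow every integer margin bounded by $\exp(n^\kappa)$ with $\kappa<1/2$, without any symmetry or sign condition. We construct full-support distributions that have identical sets of surrogate minimizers and force every decoder to incur $2-o(1)$ times the Bayes risk. For normalized binary Hamming and Kendall losses, the excess risk is at least $1/4-o(1)$. Both constants are sharp. For arbitrary real margins, the same bounds hold at relative optimization accuracy $\exp(-n^\kappa)$.

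## 1. Introduction

The structured support vector machine (SSVM) learns a score vector $v\in\mathbb R^{\mathcal Y}$ on a finite output space by minimizing

$$S_M(v,y)=\max_{z\in\mathcal Y}\{M(y,z)+v_z-v_y\}. \tag{1}$$

Usually the margin $M$ is the task loss $L$, and the prediction is a maximizer of $v$ [15, 16]. The training problem forces neither choice. For any $M$, a subgradient of (1) is obtained from one loss-augmented maximization, and any decoder can be applied afterwards.

Nowak-Vila, Rudi, and Bach [11] showed that the usual choices can be consistent only for metrics in which every triple has a common geodesic point. They asked whether the surrogate can be corrected while its maximization structure is kept. Fei and Luo [2] showed that the geodesic condition does not suffice, even for the three-dimensional Hamming cube. They identified the decoder as a source of failure and asked whether another link can repair prediction for tree and median-type metrics.

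These works study when the SSVM is exactly right. This paper determines how far from right it must be on the standard structured losses, after the margin and the decoder have both been optimized. The usual SSVM is within a factor two of the Bayes risk for every metric, as is the rule that predicts one random draw from the conditional distribution (compare [1]). We show that no redesign of the margin and decoder does better.

Our results are as follows.

1. For each margin, we find boundedly many full-support distributions that the SSVM cannot distinguish and that have no good common prediction (Theorem 3.1). The statement concerns exact minimizers for integer margins with up to $n^{\kappa}$ bits, and minimizers of superpolynomial accuracy for all real margins.
2. We determine the optimal limiting approximation ratio, which is $2$, and the optimal limiting excess risk, which is half the loss of a uniformly random guess (Corollary 3.3).
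3. We show that a comparison inequality with any factor below $2$ needs a superpolynomial constant (Corollary 3.4).
4. The lower bounds persist when the scores are restricted to interactions of a sufficiently large constant order.

For $M=L$ on the cube, a Hadamard matrix gives a short proof. The difficulty is that a general margin may be asymmetric and may treat nearby outputs quite differently from distant ones. We first find well-separated clusters whose identities cannot be read from the margins between different clusters. We then construct optimal cycles that stay almost entirely in one or two clusters, whatever the margin does inside a cluster.

**Related work.** Liu [7] proved inconsistency of the Crammer–Singer hinge without a dominant label. For the zero-one loss with its usual margin, this already gives a factor-two example. Ramaswamy, Tewari, and Agarwal [13] showed that the same surrogate is consistent for an abstention loss under another decoder, so separating the margin from the target can help. Osokin, Bach, and Lacoste-Julien [12] introduced consistency up to a given level and stressed that exponentially poor calibration is of little use. Struminsky, Lacoste-Julien, and Osokin [14] quantified the inconsistency of quadratic surrogates. The max-min surrogate [10, 11] embeds every finite loss and therefore has a calibrated link [3], but it is not of the form (1). We know of no earlier approximation lower bound that is uniform over margins and decoders.

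The transport dual and the telescoping cycle certificate used below appear in [11] and [2]. We also use dependent random choice [4] and the theorems of Ramsey and Erdős–Szekeres [5]. Treating concentration of measure as a Ramsey-type principle goes back to Gromov and Milman [6].

## 2. Setting and cycle certificates

Let $L$ be a metric on $\mathcal Y$ with values in $[0,1]$. A *margin* is any function $M:\mathcal Y^2\to\mathbb R$ with $M(y,y)=0$. The zero diagonal is only a normalization, since subtracting a constant from a row of $M$ does not change the minimizers. For a distribution $q$ on $\mathcal Y$, put

$$R_q(v)=\sum_yq_yS_M(v,y),\qquad \ell_q(\hat y)=\sum_yq_yL(\hat y,y),$$

and let $R^*(q)$ and $\ell^*(q)$ be their minima. A *decoder* is any map from scores to outputs. It may be randomized and may depend on $M$ and $L$.

### 2.1 Concentrated families

Let $\mu$ be the uniform measure on $\mathcal Y$, and let $D$ be the mean of $L$ under $\mu\otimes\mu$. A sequence $(\mathcal Y_n,L_n)$, whose index we suppress, is a *concentrated family* if the following hold.

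- **(C1)** $\log|\mathcal Y|\le n^{1+o(1)}$.
- **(C2)** There is $c_0>0$ such that $\mu(|f-\mathbb Ef|\ge t)\le2e^{-c_0nt^2}$ for all $n$, all $t>0$, and all $1$-Lipschitz $f$.
- **(C3)** $L(x,y)=D-\langle\psi(x),\psi(y)\rangle$ for some map $\psi$ into a Euclidean space with $\mathbb E_\mu\psi=0$.

By (C3), $\|\psi(y)\|^2=D$, and each function $L(y,\cdot)$ has mean $D$. The principal examples are these.

| Outputs | Loss | Divided by | $\lim D$ |
|---|---|---|---|
| $\{1,\dots,a\}^n$, with $a\ge2$ fixed | Hamming | $n$ | $1-1/a$ |
| Permutations of $n$ items | Hamming (matching loss) | $n$ | $1$ |
| Permutations of $n$ items | Kendall | $\binom n2$ | $1/2$ |
| Permutations of $n$ items | Spearman footrule | $n^2/2$ | $2/3$ |

Condition (C2) is the bounded-differences inequality [9] in the first row and Maurey's inequality [8] in the second. The last two losses inherit it because they are at most twice the second.

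For (C3), each loss is a multiple of the Hamming distance between binary encodings. Hence $L(x,y)=\frac12\|\psi(x)-\psi(y)\|^2$ for some centered $\psi$. Each space has a transitive isometry group, so $\mathbb E L(y,\cdot)$ does not depend on $y$. It follows that $\|\psi(y)\|$ is constant, which gives (C3).

### 2.2 Tight cycles and common minimizers

Distributions $q^1,\dots,q^j$ are *compatible* if one score vector minimizes every $R_{q^i}$.

Suppose that scores $v$ are given on a subset $Z\subseteq\mathcal Y$. For $x,z\in Z$, the *offer* of $z$ to $x$ is $M(x,z)+v_z$. The arc $x\to z$ is *tight* if no point of $Z$ makes a larger offer to $x$. Loops are allowed and count as cycles. A nonempty subset of $Z$ is *closed* if each of its points has a tight arc into the subset. Every closed set contains a tight cycle.

**Lemma 2.1 (Tight cycles).** *For fixed $Z$ and $v$, the uniform distributions on the tight cycles are compatible.*

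*Proof.* Give the points outside $Z$ scores so low that they attain no maximum in (1). Let $q$ be uniform on a cycle $x_1\to\dots\to x_r\to x_{r+1}=x_1$. For any scores $u$, choosing $x_{i+1}$ as the competitor of $x_i$ gives

$$R_q(u)\ge\frac1r\sum_{i=1}^rM(x_i,x_{i+1}).$$

If the cycle is tight, equality holds at $u=v$. ∎

**Lemma 2.2 (Transposition).** *A family is compatible for $M$ if and only if it is compatible for $M^\top$.*

*Proof.* Let $\bar q$ be the average of $q^1,\dots,q^j$. Since $R_q(v)$ is linear in $q$, compatibility is equivalent to $R^*(\bar q)=\frac1j\sum_iR^*(q^i)$. Linear-programming duality gives

$$R^*(q)=\max\{\langle\Pi,M\rangle:\Pi\ge0,\ \Pi\mathbf 1=\Pi^\top\mathbf 1=q\}, \tag{2}$$

which is unchanged when $M$ is transposed. ∎

**Lemma 2.3 (Passage to full support).** *Let $\mathcal F\subseteq\mathbb R^{\mathcal Y}$ be a linear subspace over which $R_{q^1},\dots,R_{q^j}$ have a common minimizer. Arbitrarily small perturbations of the $q^i$ can be chosen to have full support and identical sets of minimizers over $\mathcal F$.*

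*Proof.* The function $H(q)=\min_{v\in\mathcal F}R_q(v)$ is the minimum of finitely many linear functions $\lambda$. The full-dimensional polytopes among the sets $\{\lambda=H\}$ cover the simplex. Choose one, $C$, containing $\bar q$. Since $\lambda\ge H$ and $\lambda(\bar q)=H(\bar q)=\frac1j\sum_iH(q^i)$, every $q^i$ lies in $C$.

If $v$ is optimal at an interior point of $C$, the nonnegative linear function $q\mapsto R_q(v)-\lambda(q)$ on $C$ vanishes there, and hence on all of $C$. All interior points therefore have the same minimizers. Move each $q^i$ slightly toward the interior. ∎

## 3. A sharp barrier at factor two

### 3.1 The lower bound and its consequences

**Theorem 3.1 (Barrier for all margins and decoders).** *Fix a concentrated family, $0<\varepsilon<1$, and $0<\kappa<1/2$. There is $J=J(\varepsilon)$ such that the following holds for all sufficiently large $n$. For every margin $M$, there are full-support distributions $q^1,\dots,q^j$, with $j\le J$, satisfying*

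$$\max_i\ell^*(q^i)\le\frac D2+\varepsilon,\qquad \min_{y\in\mathcal Y}\ \frac1j\sum_{i=1}^j\bigl(\ell_{q^i}(y)-\ell^*(q^i)\bigr)\ge\frac D2-\varepsilon, \tag{3}$$

*and having these properties.*

*(i) If $M$ is integer-valued and $\|M\|_\infty\le\exp(n^\kappa)$, all the risks $R_{q^i}$ have the same set of minimizers.*

*(ii) For arbitrary real $M$, there is one score vector $v$ such that*

$$R_{q^i}(v)-R^*(q^i)\le\exp(-n^\kappa)\,\|M\|_\infty\qquad\text{for every }i.$$

*The theorem remains true if all scores are restricted to a linear subspace containing every product of at most $J$ functions of the form $L(\cdot,x)$.*

In case (i), even a decoder that sees the entire set of minimizers has excess risk at least $D/2-\varepsilon$ at some $q^i$. For Hamming loss, the last assertion covers Markov networks with all factors of order at most $J$. The proof occupies Sections 4–6.

The matching upper bounds combine two standard facts about the usual margin.

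**Proposition 3.2 (Upper bounds).** *Let $M=L$, and let $v$ minimize $R_q$. Every $\hat y\in\arg\max v$ satisfies $\ell_q(\hat y)\le2\ell^*(q)$. Under (C3), predicting $\hat y$ or a uniformly random output, each with probability $1/2$, has excess risk at most $D/2$.*

*Proof.* The competitor $\hat y$ gives $S_L(v,y)\ge L(y,\hat y)$. For a Bayes output $y^*$, the triangle inequality gives $S_L(-L(y^*,\cdot),y)\le2L(y^*,y)$. Hence $\ell_q(\hat y)\le R^*(q)\le2\ell^*(q)$. A uniform output has risk $D$, so the mixture has risk at most $\ell^*(q)+D/2$. ∎

**Corollary 3.3 (Sharp constants).** *Consider any loss in the table. Optimize over all decoders and all integer margins bounded by $\exp(n^\kappa)$, and take the worst case over full-support distributions and exact minimizers. The optimal ratio to the Bayes risk tends to $2$, and the optimal excess risk tends to $\frac12\lim D$.*

*Proof.* By (3), some $q^i$ has excess risk at least $D/2-\varepsilon$ and ratio at least $1+(D-2\varepsilon)/(D+2\varepsilon)$. Conversely, a polynomially bounded multiple of $L$ is an integer margin, so Proposition 3.2 applies. ∎

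**Corollary 3.4 (Comparison inequalities).** *Fix a concentrated family with $\liminf D>0$, and fix $1\le\lambda<2$ and $\kappa<1/2$. Let $n$ be sufficiently large. If a real margin with $\|M\|_\infty\le1$ and a decoder $d$ satisfy*

$$\mathbb E\,\ell_q(d(v))\le\lambda\,\ell^*(q)+C\bigl(R_q(v)-R^*(q)\bigr)$$

*for all $v$ and all full-support $q$, then $C\ge\exp(n^\kappa)$.*

*Proof.* Apply Theorem 3.1(ii) with an exponent $\kappa'\in(\kappa,1/2)$. At some $q^i$, we obtain $C\exp(-n^{\kappa'})\ge(2-\lambda)D/2-\lambda\varepsilon$. For small $\varepsilon$, the right side is bounded away from zero. ∎

### 3.2 Two explicit Hamming examples

First let $M=L$ on the binary cube, with $n\ge2$ a power of two. Let $Z$ consist of the rows of the Sylvester–Hadamard matrix, all with score zero. Distinct rows are at distance $1/2$, so all arcs other than loops are tight. Pairing the rows gives $n/2$ compatible distributions, each with Bayes risk $1/4$. All columns but one are balanced, so every prediction has average risk at least $(n-1)/(2n)$.

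This argument uses disjoint tight cycles, which a general margin need not have. For example, order $\mathcal Y$ and put $M(x,y)=\mathbf 1[x<y]$. Two disjoint cycles with $r$ points in total have margin sum at most $r-2$, while one cycle through the same points achieves $r-1$. The two cycles are therefore never simultaneously tight.

Inconsistency itself, without the sharp constant, already holds for every margin in dimension four.

**Proposition 3.5 (Four bits).** *For Hamming loss on $\{0,1\}^4$, no real margin and decoder are Fisher consistent.*

*Proof.* Give mass $1/3$ to $1111$ and mass $1/6$ to each unit vector. This is the only distribution $q$ on these five points whose marginals all equal $1/2$. Decompose an optimal coupling in (2) into cycles. For a minimizer $v$ of $R_q$, complementary slackness makes these cycles tight. Thus $q$ is a mixture of uniform distributions at which $v$ is optimal.

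None of them equals $q$, so one has a marginal different from $1/2$. Another must have that marginal on the opposite side of $1/2$. These two have no common Bayes output. ∎

## 4. Every bounded integer margin contains a clustered grid

An $(N,K)$-*grid* with parameters $(\alpha_s,\beta_s)_{s\le N}$ consists of distinct outputs $x_{s,c}$, for $s\le N$ and $c\le K$, such that

$$M(x_{s,c},x_{t,c'})=\alpha_s,\qquad M(x_{t,c'},x_{s,c})=\beta_s\qquad(s<t,\ c\ne c'). \tag{4}$$

We call $s$ the *layer* and $c$ the *color*. Nothing is required of two points with the same color or the same layer. The grid is $\delta$-*clustered* if there are centers $a_c\in\mathcal Y$ with

$$L(x_{s,c},a_c)\le\delta,\qquad |L(a_c,a_{c'})-D|\le\delta\quad(c\ne c').$$

Put $m_s=(\alpha_s+\beta_s)/2$. We need two types of parameter sequence.

- The sequence is *spread* if $(m_s)$ is monotone and there is $w\ge0$ such that $|\alpha_s-m_s|\le w$ for all $s$, and $|m_s-m_t|\ge4w$ for $s\ne t$.
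- It is *flat* if, possibly after exchanging the sequences $\alpha$ and $\beta$, there is $g>0$ such that, with $\theta=m_1$,

$$\theta+g\le\alpha_s\le\theta+5g,\qquad\theta-5g\le\beta_s\le\theta-g\qquad\text{for all }s. \tag{5}$$

Throughout this section, $M$ is integer-valued, $\|M\|_\infty\le B=\exp(n^\kappa)$, and $D\ge2\varepsilon$. All thresholds on $n$ are independent of $M$.

### 4.1 A frequent pattern

**Lemma 4.1 (Frequent pattern).** *For fixed $N$, there is a spread or flat parameter sequence for which*

$$E=\{(y_1,\dots,y_N):M(y_s,y_t)=\alpha_s,\ M(y_t,y_s)=\beta_s\text{ for all }s<t\}$$

*satisfies $\mu^{\otimes N}(E)\ge\exp(-O_N(n^{2\kappa}))$.*

*Proof.* We first show that every sequence of $T=O_N(\log B)$ integer pairs in $[-B,B]^2$ has a spread or flat subsequence of length $N$, for a suitable implied constant. Classify the pairs by the sign and dyadic scale of $\alpha_s-\beta_s$. We may choose $T$ so that some class has $17N^3$ members.

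If $\alpha_s=\beta_s$ in this class, the Erdős–Szekeres theorem gives a spread subsequence with $w=0$. Otherwise $2g\le|\alpha_s-\beta_s|/2<4g$ throughout the class, for some $g>0$. Partition the line into intervals of length $g$. If one interval contains $N$ of the midpoints, those terms are flat. If none does, at least $17N^2$ intervals are occupied. Keep one term from every seventeenth occupied interval. A monotone subsequence of these terms is spread with $w=4g$.

Now let $Q=(2B+1)^2$ and $U_1=\mathcal Y$. For $s=1,\dots,T$, draw $y_s$ uniformly from $U_s$. Let $(\alpha_s,\beta_s)$ be a most frequent value of $(M(y_s,z),M(z,y_s))$ over $z\in U_s$, and let $U_{s+1}\subseteq U_s$ be the set where this value is taken. Then $\mu(U_s)\ge Q^{-T}$ for all $s$.

Every outcome has a subsequence of the required type. Hence some fixed set $I$ of $N$ indices carries some fixed spread or flat sequence with probability at least $(TQ)^{-N}$. On this event $(y_s)_{s\in I}\in E$. The law of $(y_s)_{s\in I}$ has density at most $Q^{NT}$ with respect to $\mu^{\otimes N}$. Therefore $\mu^{\otimes N}(E)\ge(TQ)^{-N}Q^{-NT}$. ∎

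### 4.2 Moving each color into a small ball

**Lemma 4.2 (Clustering).** *Fix $N$, $\delta>0$, and $0<\gamma<\gamma'<1$, and let $n$ be sufficiently large. Suppose that random sets $V_1,\dots,V_N\subseteq\mathcal Y$ satisfy $\mathbb E\prod_s\mu(V_s)\ge\exp(-n^\gamma)$, and that $\mu(A)\ge1/2$. Then there are $a\in A$ and distinct points $x_1,\dots,x_N$ within distance $\delta$ of $a$ such that*

$$\Pr(x_s\in V_s\text{ for all }s)\ge\exp(-n^{\gamma'}).$$

*Proof.* Put $p=\exp(-n^\gamma)$, $\zeta=\exp(-n^{\gamma'})$, and $h=\lceil n^{1-(\gamma+\gamma')/2}\rceil$. Then $p^h=e^{-o(n)}$, and (C1) gives $|\mathcal Y|^N\zeta^h\le p^h/2$ for large $n$.

For $x\in\mathcal Y^N$, let $\pi(x)=\Pr(x\in\prod_sV_s)$. Draw $h$ independent copies of $(V_1,\dots,V_N)$, and let $W_s$ be the intersection of the copies of $V_s$. Jensen's inequality gives

$$\mathbb E\prod_s\mu(W_s)=\mathbb E_{x\sim\mu^{\otimes N}}\,\pi(x)^h\ge p^h.$$

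Let $X$ count the tuples $x\in\prod_sW_s$ with $\pi(x)<\zeta$. Then $\mathbb EX\le|\mathcal Y|^N\zeta^h\le p^h/2$. Some outcome therefore has $\prod_s\mu(W_s)-X\ge p^h/2$. In that outcome, $X=0$ and $\mu(W_s)\ge e^{-o(n)}$ for every $s$.

Applying (C2) to $L(y,\cdot)$ shows that $|\mathcal Y|\ge\frac12e^{c_0nD^2}$. We may thus replace the $W_s$ by pairwise disjoint subsets of size $\lfloor\min_s|W_s|/N\rfloor$, which still have measure $e^{-o(n)}$.

Let $f_s$ be the distance to $W_s$. If $\mathbb Ef_s>\delta/2$, then (C2) gives $\mu(W_s)\le2e^{-c_0n\delta^2/4}$, which is false for large $n$. Hence $\mathbb Ef_s\le\delta/2$, and (C2) gives $\mu(f_s>\delta)=o(1)$. Some $a\in A$ is therefore within distance $\delta$ of a point $x_s\in W_s$ for every $s$. Since $X=0$, we have $\pi(x)\ge\zeta$. ∎

**Proposition 4.3 (Clustered grid).** *Fix $N$, $K$, and $0<\delta<2\varepsilon/3$. For sufficiently large $n$, the margin $M$ has a $\delta$-clustered $(N,K)$-grid with spread or flat parameters.*

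*Proof.* Take $E$ from Lemma 4.1, and choose all $x_{s,c}$ independently and uniformly. Applying Jensen's inequality once in each layer shows that, with probability at least $\mu^{\otimes N}(E)^{K^N}$, all tuples $(x_{1,c_1},\dots,x_{N,c_N})$ lie in $E$. This event implies (4). Fix

$$2\kappa<\gamma_1<\dots<\gamma_{K+1}<1.$$

Then (4) holds with probability at least $\exp(-n^{\gamma_1})$.

We fix the colors one at a time. Suppose that the points and centers of colors below $c$ have been fixed, and that (4) holds with probability at least $\exp(-n^{\gamma_c})$ over the remaining points. No equation in (4) involves two points of color $c$. Consequently, given the colors above $c$, the admissible tuples of color $c$ form a product $\prod_sV_s$. We take this product to be empty if an equation not involving color $c$ fails.

Let $A$ be the set of outputs $a$ with $|L(a,a_{c'})-D|\le\delta$ for all $c'<c$. By (C2), $\mu(A)\ge1/2$. Lemma 4.2 supplies the center and the points of color $c$, and leaves probability at least $\exp(-n^{\gamma_{c+1}})$.

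After $K$ steps, no randomness remains and (4) holds. Points of different colors are distinct because $D>3\delta$. ∎

## 5. Tight cycles in a grid

This section is purely combinatorial and does not involve the task loss.

**Proposition 5.1 (Cycles concentrated on few colors).** *For every $k\ge2$, there are $N$ and $K$ with the following property. If a margin has an $(N,K)$-grid with spread or flat parameters, then the grid supports a compatible family of one of two kinds:*

*(A) $k$ distributions, each with mass at least $1-1/k$ on its own pair of colors, the $k$ pairs being disjoint;*

*(B) two distributions, each with mass at least $1-1/k$ on its own single color, the two colors being distinct.*

We take $K=4k+5$ and choose $N$ large enough for the two applications of Ramsey's theorem below. In each case we specify a set $Z$ with at most one point in each layer, assign scores, and apply Lemma 2.1.

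### 5.1 Spread parameters

We use $2k$ layers, renumbered $1,\dots,2k$, and one point from each, all of different colors. It suffices to split these points into $k$ closed pairs, since this gives (A).

**Nonincreasing midpoints.** Put $\theta=(m_k+m_{k+1})/2$. Then $\alpha_s,\beta_s\ge\theta$ for $s\le k$, and $\alpha_s,\beta_s\le\theta$ for $s>k$. Set

$$v_s=\theta-\beta_s\le0\quad(s\le k),\qquad v_t=0\quad(t>k).$$

A point $t>k$ is offered $\theta$ by every $s\le k$, and at most $\theta$ by any other point distinct from $t$. A point $s\le k$ is offered $\alpha_s$ by every $t>k$, and at most $\alpha_s$ by any other point distinct from $s$. Each pair $\{s,s+k\}$ is therefore closed.

**Nondecreasing midpoints.** Apply Ramsey's theorem to triples $s<t<u$, according to whether $m_u-m_t\ge m_t-m_s$. Then keep every second layer of the homogeneous set. Since distinct layers have midpoints at least $4w$ apart, we obtain $2k$ layers on which one of the following holds for all $s<t<u$:

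$$m_u-m_t\ge m_t-m_s+4w,\qquad\text{or}\qquad m_t-m_s\ge m_u-m_t+4w.$$

Pair $2i-1$ with $2i$. We construct numbers $h_s$ such that, for $s<t$,

$$h_s+h_t=m_s\ \text{ if $s,t$ are paired},\qquad h_s+h_t\ge m_s+2w\ \text{ otherwise}. \tag{6}$$

In the first case, put $h_{2i-1}=h_{2i}=m_{2i-1}/2$. For $s$ in pair $i$ and $t$ in a later pair,

$$h_s+h_t\ge\tfrac12(m_{2i-1}+m_{2i+1})\ge m_{2i}+2w\ge m_s+2w.$$

In the second case, put $h_s=m_s-m_{2i}/2$ for $s$ in pair $i$. For $t$ in a later pair $j$,

$$h_t\ge m_{2j-1}-\tfrac12m_{2j}\ge\tfrac12m_{2i}+2w.$$

This proves (6) in both cases.

Set $v=-h$. Both margins between points $s<t$ are within $w$ of $m_s$. By (6), each point $s$ is offered at least $h_s-w$ by its partner, and at most $h_s-w$ by any point outside its pair. Every pair is closed.

### 5.2 Flat parameters

Transposing $M$ exchanges $\alpha$ and $\beta$. By Lemma 2.2, we may therefore assume (5) as written.

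If $\theta\le0$, take $Z=\{x_{1,1},x_{2,2}\}$ with scores $0$ and $-\alpha_1$. Both loops are tight because $\alpha_1+\beta_1\le0$. This gives (B), so assume $\theta>0$.

Reserve three colors. The *root* is the point of layer $1$ in the first reserved color. Whenever we use it, it has score $\theta-\beta_1$, and no other point of $Z$ has its color. Thus it offers exactly $\theta$ to every other point, and it offers $\alpha_1-\theta<\alpha_1$ to itself.

For each of the remaining $4k+2$ colors, define the *bonus*

$$b_c(s,t)=M(x_{s,c},x_{t,c})-\alpha_s\qquad(1<s<t).$$

Put $r=4k(k+1)$ and $\eta=g/(2r)$. Label each pair $s<t$ by the following data:

- for each $c$, whether $b_c(s,t)\le0$, or $b_c(s,t)>14g$, or neither;
- in the last case, the integer $\lceil b_c(s,t)/\eta\rceil$;
- an ordering of the colors by nondecreasing $b_c(s,t)$.

The number of labels depends only on $k$. Ramsey's theorem gives $k(r+1)$ layers on which the label is constant. Apart from the root, we use only these layers. At least one of the next three cases occurs.

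**Case 1: $2k$ colors have bonus greater than $14g$.** Choose an early point and a late point in each of these colors. Use distinct layers, with all early points before all late points. Omit the root. Give an early point in layer $s$ the score $\theta-\beta_s\in[g,5g]$, and give each late point the score $-5g$.

An early point is offered more than $\theta+10g$ by the late point of its color, and at most $\theta+10g$ by points of other colors. A late point is offered exactly $\theta$ by early points of other colors, and at most $\theta$ by late points of other colors. The four points of any two colors thus form a closed set. This gives (A).

**Case 2: $2k$ colors have nonpositive bonus.** Pair these colors. For each pair, take a separate block of $r$ layers, and choose points in it that alternate between the two colors. Add the root, and add a final point, the *exit*, in a later layer and a second reserved color. All scores except the root's are zero.

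The root has a tight arc to every other point. The exit has a tight arc to the root, since its other offers are $0$ or at most $\theta-g$.

Consider a block point in layer $s$. Its *successor* is the next point of its block, or the exit if there is none. The successor offers $\alpha_s$. No later point offers more, and earlier points of other colors offer at most $\theta$. Hence either the arc to the successor is tight, or the point has a tight arc to itself or to an earlier point of its block.

If the second alternative occurs in a block, its first occurrence closes a tight cycle inside the block. Otherwise the root, the block, and the exit form a tight cycle. Since $r\ge2k$, this gives (A).

**Case 3: four colors have bonus in $(0,14g]$.** Here a point may prefer to skip ahead within its color, which could make the cycles of Case 2 short. We control these jumps with the dual variables of a transport problem.

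*A gadget for two colors.* Take two of the four colors, named so that $b_c\le b_{c'}$ on all pairs of layers. Write

$$b_c(s,t)=b_0+\rho(s,t),\qquad b_0\ge0,\quad0<\rho(s,t)\le\eta.$$

Take a set $I$ of $r$ layers and a later layer $e$. Add a formal symbol $*$ before $I$, and put $\rho(s,t)=0$ if $s=*$ or $t=e$.

Consider the transport problem with supply $2$ at $*$, demand $2$ at $e$, and one unit each of supply and demand at every layer of $I$. Arcs $s<t$ are allowed, and the profit $\rho$ is maximized. The problem is feasible and has an integral optimum. That optimum consists of two increasing paths from $*$ to $e$ whose interiors partition $I$. Duality gives numbers $u_t$, for $t\in I\cup\{e\}$, with $u_e=0$, such that

$$\text{every used arc }(s,t)\text{ maximizes }\rho(s,t')+u_{t'}\text{ over }t'>s. \tag{7}$$

Let $U_s=\max_{t>s}u_t\ge0$. Fix $s\in I$, and let $s^-$ be its predecessor in $\{*\}\cup I$. The path that avoids $s$ uses an arc $(s',t')$ with $s'<s<t'$. By (7),

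$$U_s\ge u_{t'}\ge U_{s'}-\eta\ge U_{s^-}-\eta.$$

Since $U_{\max I}=0$, it follows that

$$0\le U_*\le r\eta=g/2. \tag{8}$$

In the interior layers of a longer path, choose the points of color $c$, and call them the *track* $P$. In those of the other path, choose the points of color $c'$, and call them the track $P'$. Thus $|P|\ge r/2$, while $P'$ may be empty. Add an exit in layer $e$ with its own reserved color. Give the point in layer $t$ the score $u_t$. The successor of a track point is the next point of its track, or else the exit.

By (7), this gadget has three properties.

1. The first point of each track has the largest score $U_*$. For an empty track, the exit plays this role.
2. A track point in layer $s$ is offered at least $\alpha_s+U_s$ by its successor, because $b_{c'}\ge b_c\ge\rho\ge0$. No later point of the gadget outside its track offers more.
3. A point of $P$ is offered at least as much by its successor as by any later point of $P$, because these offers equal $\alpha_s+b_0+\rho(s,t)+u_t$.

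For each track point, select a best offer among its own track and the exit, preferring the successor in a tie. Start at the first point of a track and follow the selected arcs. Either they reach a cycle inside the track, or they form a path to the exit, which we call a *passage*. An empty track has an empty passage. By properties 2 and 3, a passage of $P$ visits all of $P$, since the first departure from a successor would close a cycle.

*Assembly.* Use the four colors to build two gadgets, the first entirely before the second. Let $Z$ consist of the root and either one gadget or both. If both are used, add the largest score of the second gadget to every score of the first. This does not change the selected arcs. By (8), all scores other than the root's are at most $g$. Hence every offer from an earlier point of another color is at most $\theta$.

The following arcs are now tight in $Z$.

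- *All selected arcs.* If a gadget was shifted by $\sigma\ge0$, its track point in layer $s$ is offered at least $\alpha_s+U_s+\sigma>\theta$ by its successor. Later points outside its track, in either gadget, offer no more.
- *The arcs from the root to the starts of both tracks of the first gadget used.* These points have the largest non-root score, which is nonnegative, and the root offers itself less than $\alpha_1$.
- *When both gadgets are used, the arcs from the first exit to the starts of both tracks of the second.* If this exit has layer $e$ and score $\sigma$, these points offer it $\alpha_e+\sigma$. This is the best later offer, and it exceeds both $\theta$ and the loop offer $\sigma$.
- *The arc from the last exit to the root.* The root offers $\theta$, other earlier points offer at most $\theta$, and the loop offers $0$.

Suppose that, in one gadget, $P'$ yields either a cycle or a passage with at least $2k$ track points. Use that gadget alone. Each track then gives a tight cycle that is monochromatic, or that has at least $2k$ points of the track's color and two other points. This gives (B).

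Otherwise both tracks $P'$ have passages with fewer than $2k$ track points. Use both gadgets. Each track $P$ yields a monochromatic cycle or a passage through all its points. In the latter case, close the passage using the short passage of the other gadget, the two exits, and the root. This adds at most $2k+2$ points to at least $r/2=k(2k+2)$ points of one color. Again we obtain (B), which completes the proof of Proposition 5.1. ∎

## 6. From tight cycles to excess risk

*Proof of Theorem 3.1.* If $D<2\varepsilon$, a single full-support distribution close to a point mass satisfies all the claims. Assume $D\ge2\varepsilon$. Choose $k$ so that $\tau=2/k$ satisfies $4\sqrt\tau\le\varepsilon/2$. Put $\delta=1/k$, take $N,K$ from Proposition 5.1, and let $J=NK$.

**Integer margins.** Propositions 4.3 and 5.1 give a compatible family $(q^i)$ of kind (A) or (B) on a $\delta$-clustered grid. For each $i$, move the mass of $q^i$ in its designated colors to the corresponding centers. Move the remaining mass to one of those centers. The resulting distribution $p^i$ satisfies

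$$|\ell_{q^i}(y)-\ell_{p^i}(y)|\le\delta+1/k=\tau\qquad\text{for every }y. \tag{9}$$

For kind (A), predicting the heavier of the two centers gives $\ell^*(p^i)\le(D+\delta)/2$. The average of the $p^i$ assigns weights $\lambda_c\le1/k$ to the centers. By (C3), distinct centers have $\langle\psi(a_c),\psi(a_{c'})\rangle\le\delta$. Therefore

$$\Bigl\|\sum_c\lambda_c\psi(a_c)\Bigr\|^2\le D/k+\delta\le\tau.$$

Since $\|\psi(y)\|\le1$, every output $y$ satisfies

$$\frac1k\sum_i\ell_{p^i}(y)=D-\Bigl\langle\psi(y),\sum_c\lambda_c\psi(a_c)\Bigr\rangle\ge D-\sqrt\tau.$$

For kind (B), the $p^i$ are point masses, so $\ell^*(p^i)=0$. The triangle inequality gives $\frac12\sum_i\ell_{p^i}(y)\ge(D-\delta)/2$.

In both cases, (9) shows that $\ell^*(q^i)\le D/2+2\tau$ and that every $y$ has average excess risk at least $D/2-4\sqrt\tau$. Thus (3) holds with $\varepsilon/2$ in place of $\varepsilon$. Lemma 2.3 now proves (i).

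**Restricted scores.** Before the perturbation, the union $Z$ of the supports has at most $J$ points. For a common minimizer $v$, put

$$v'_y=\sum_{x\in Z}v_x\prod_{x'\in Z\setminus\{x\}}\frac{L(y,x')}{L(x,x')}\;-\;\Lambda\prod_{x\in Z}L(y,x).$$

This vector lies in the prescribed subspace and equals $v$ on $Z$. For large $\Lambda$, it is at most $v$ outside $Z$. It is therefore also a common minimizer, and Lemma 2.3 applies in the subspace.

**Real margins.** We may assume $M\ne0$. Choose $\kappa'\in(\kappa,1/2)$, and let $B=\lfloor\exp(n^{\kappa'})\rfloor$. Round each entry of $M$ to the nearest multiple of $\|M\|_\infty/B$. Scaling a margin by a positive constant only scales its minimizers, so (i), with exponent $\kappa'$, applies to the rounded margin.

Rounding changes every surrogate risk by at most $\|M\|_\infty/(2B)$. A common minimizer for the rounded margin therefore has surrogate excess risk at most $\|M\|_\infty/B\le\exp(-n^\kappa)\|M\|_\infty$ for $M$. This proves (ii). ∎

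## 7. Discussion

For the standard high-dimensional losses, the usual SSVM already has the best asymptotic approximation ratio in its family. A different link can close the decoder gap on trees [2], but on large Hamming cubes it cannot improve the factor two, even together with a new margin. Any improvement must change the form of the surrogate, restrict the scores or the distributions, or rely on margins of extremely high precision.

Restrictions on the scores do matter. With binary Hamming loss and scores that are additive over coordinates, the SSVM is a sum of binary hinge losses and is consistent. Theorem 3.1 shows that adding all interactions up to a large constant order brings back nearly the full factor two, whichever margin is used.

Three questions are left open. First, for arbitrary real margins we prove the sharp bound only at accuracy $\exp(-n^\kappa)$, and we do not know whether it holds for their exact minimizers. Second, Ramsey's theorem makes both $J(\varepsilon)$ and the threshold on $n$ very large. The Hadamard example suggests that much smaller values may suffice. Third, the best ratio attainable with pairwise scores and an optimized margin is not determined here.
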